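# Conversion Strategies without Subsequence Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conversion strategy turns an on-line boolean predictor that makes at most $k$ mistakes on a set of sequences into one that tolerates $r$ corrupted outcomes. Cesa-Bianchi, Freund, Helmbold and Warmuth (1996) gave such strategies for sets closed under subsequences. They asked for strategies that do without this assumption, and suspected that the length $T$ of the sequence must then enter the bound. We confirm this and give matching upper and lower bounds. For known $k,r\ge1$ and $T$, our strategy makes at most $V$ mistakes, where $V$ is defined by an explicit binomial sum. In the worst case over sets of sequences, $V$ is optimal to within one mistake when $V\ge40(k+r)$, and to within $O(\sqrt{V\log V})$ in general. Randomization asymptotically halves it. If the predictor keeps its guarantee after $g$ blocks of trials are deleted, and $k,r\le T$, the optimal bound is $\Theta(k+r+\min\{kr/g,\ m\log(2T/m)\})$, where $m=\min(k,r)$. Finally, we construct a subsequence-closed set with constant $k$ on which deterministic algorithms make $2r+\Omega(\sqrt r)$ mistakes.

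**Keywords:** On-line learning, conversion strategies, mistake bounds, binomial weights, malicious noise, liar games.

## 1. Introduction

This paper is about on-line prediction when the feedback cannot be trusted. In trial $t$ an algorithm sees an observation $x_t$, predicts a bit, and is then shown an outcome $y_t$. We are given an algorithm $A$ that errs at most $k$ times on each sequence in a set $\Sigma$. An adversary takes a sequence in $\Sigma$ and flips up to $r$ of its outcomes. A *conversion strategy* uses $A$ as a subroutine and tries to make few mistakes on the corrupted sequence.

Cesa-Bianchi, Freund, Helmbold and Warmuth (1996), and independently Auer and Long (1999), obtained $O(k+r)$ mistakes. For concept classes, Filmus, Hanneke, Mehalel and Moran (2023) sharpened this to $2r+O(\sqrt{kr}+k)$, refining the regret bound of Alon et al. (2021). In all of these results $\Sigma$ is closed under subsequences, so that trials can be withheld from $A$ without harm. This assumption fails for most predictors of time series, which need the actual past. Cesa-Bianchi et al. end their Section 3 by asking for conversion strategies that avoid it, and they suggest that the mistake bound must then grow with the length $T$.

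The obstacle is a *hidden error*: a trial in which $A$ is wrong and the adversary flips the outcome, so that $A$ appears to be right. There can be $m=\min(k,r)$ such trials, and nothing marks their positions. Rough upper bounds follow from known methods. One can guess the mistakes of $A$, as Ben-David, Pál and Shalev-Shwartz (2009) do, or guess the corrupted trials, and then combine the guesses by Weighted Majority (Littlestone & Warmuth, 1994). The better choice gives $O(k+r+m\log(2T/m))$ mistakes. We know of no earlier lower bound for this problem that grows with $T$.

We show that the problem is governed by

$$\mathrm{Vol}(q)=\sum_{j=0}^{m}\binom{T-q}{j}\binom{q}{\le k-j}\binom{q}{\le r-j},\qquad V=\max\{q\le T:\ 2^q\le \mathrm{Vol}(q)\}. \tag{1}$$

Our strategy makes at most $V$ mistakes for every $\Sigma$. For the worst $\Sigma$, no deterministic algorithm can save more than one mistake once $V\ge40(k+r)$. When $k$ and $r$ are comparable, this condition only requires $T$ to be a large enough constant multiple of $k$. The ratio between $V$ and the optimum tends to one whenever $V\to\infty$. For fixed $k,r\ge1$ the optimum is

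$$m\log T+|k-r|\log\log T+O(1).$$

Thus one flipped outcome can raise the optimal mistake bound from $1$ to about $\log T$.

We then ask how much closure is needed to remove $T$. It suffices that $A$ survive the deletion of a single block of consecutive trials, but the price is then of order $kr$. We determine the price, up to constant factors, for any number $g$ of blocks. The bound $O(k+r)$ holds uniformly in $T$ exactly when $g=\Omega(m)$.

Our last result concerns the closed case, where Cesa-Bianchi et al. left open the gap between the lower bound $2r+k$ and their upper bound. They observe that for three experts the square-root term of the exponential-weights bound is spurious. We show that for conversion strategies a square-root term is needed even when $k$ is an absolute constant.

Section 2 presents the new strategy and its lower bounds. Section 3 treats partial closure and Section 4 treats closed sets. Two longer proofs are in the appendices.

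**Notation.** A sequence $s$ over $X\times\{0,1\}$ is an *$r$-corrupted version* of $u$ if the two have the same observations and differ in at most $r$ outcomes. Unlike Cesa-Bianchi et al., we do not let observations be corrupted. Without closure this restriction is unavoidable: if $x_1$ spells out all the outcomes, then $k=0$, yet corrupting $x_1$ forces $T$ mistakes.

Mistakes are counted against the outcomes shown. Let $\mathrm{Opt}(\Sigma,r)$ be the best worst-case mistake bound of a deterministic algorithm on $r$-corrupted versions of members of $\Sigma$. Define

$$M=M(k,r,T)=\max\{\mathrm{Opt}(\Sigma,r):\ \Sigma\subseteq(X\times\{0,1\})^T,\ \mathrm{Opt}(\Sigma,0)\le k\},$$

where $X$ ranges over all sets. Throughout, $k,r\ge1$ and $T\ge2$. Our deterministic upper bounds use $A$ as a black box. Our lower bounds apply to all algorithms.

Logarithms are binary, $H$ is the binary entropy, and $\binom n{\le a}=\sum_{i\le a}\binom ni$, which is zero for $a<0$. We use the standard estimates

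$$\frac{2^{nH(a/n)}}{n+1}\le\binom na\le 2^{nH(a/n)},\qquad \binom n{\le a}\le2^{nH(a/n)}\ \text{ if } a\le n/2, \tag{2}$$

$$\binom na\ge\binom{n-1}a\ge\Big(1-\frac{2a}n\Big)\binom n{\le a}\ \text{ if } a<n/2, \tag{3}$$

$$-\log(1-x)\le H(x)\ \text{ if } 0\le x\le 1/2. \tag{4}$$

For (3), compare $\binom n{\le a}$ with a geometric series of ratio $a/(n-a)$.

## 2. A Conversion Strategy for Arbitrary Sets of Sequences

Let $A$ make at most $k$ mistakes on every member of $\Sigma$. After $t$ trials, a *copy* is a guess of the first $t$ uncorrupted outcomes, together with the run of $A$ on that guess. It has *budgets* $(a,b)$ if $A$ has made $k-a$ mistakes on the guess and the guess differs from the outcomes shown in $r-b$ places. The *configuration* $\mathcal C$ is the set of copies with $a,b\ge0$. On an $r$-corrupted version of a member of $\Sigma$ it is never empty.

In each trial a copy has two successors, one for each guess of the new outcome.

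- If its prediction agrees with the outcome shown, their budgets are $(a,b)$ and $(a-1,b-1)$. The second successor represents a hidden error.
- Otherwise their budgets are $(a-1,b)$ and $(a,b-1)$.

Given the current observation, let $\mathcal C^y$ be the configuration that results from outcome $y$.

The configuration changes even when the strategy predicts correctly. Our weights therefore have two counters, $p$ for future correct predictions and $q$ for future mistakes:

$$W_{p,q}(a,b)=\sum_{j\ge0}\binom pj\binom q{\le a-j}\binom q{\le b-j}.$$

Let $W_{p,q}(\mathcal C)$ be the sum over the copies in $\mathcal C$. Each copy has weight at least one, and $\mathrm{Vol}(q)=W_{T-q,q}(k,r)$. These weights extend those of Berlekamp (1968) and Cesa-Bianchi et al. (1996).

LEMMA 1 *For every configuration and observation:*

1. *If $q\ge1$, then $W_{p,q-1}(\mathcal C^0)+W_{p,q-1}(\mathcal C^1)=W_{p,q}(\mathcal C)$.*
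2. *If $p\ge1$, then $W_{p-1,q}(\mathcal C^y)\le W_{p,q}(\mathcal C)$ for both values of $y$.*

**Proof:** The number $W_{p,q}(a,b)$ is the sum of the coefficients of $\xi^i\eta^l$, over $i\le a$ and $l\le b$, in

$$(1+\xi\eta)^p(1+\xi+\eta+\xi\eta)^q.$$

Over both outcomes a copy has four successors, one for each term of $1+\xi+\eta+\xi\eta$. This proves part 1. For part 2 write $W'=W_{p-1,q}$. Then

$$W_{p,q}(a,b)=W'(a,b)+W'(a-1,b-1)\ge W'(a-1,b)+W'(a,b-1).$$

The inequality holds because the difference of its two sides is the coefficient of $\xi^a\eta^b$ in the polynomial for $W'$. The equality covers the copies that agree with $y$, and the inequality covers the others. ■

> **Strategy $C_{\rm vol}$**
>
> **Input:** $k,r,T$ and the algorithm $A$.
>
> 1. Compute $V$ from (1). If $V=T$, predict arbitrarily.
> 2. Set $q:=V+1$ and $p:=T-q$. Let $\mathcal C$ consist of the empty guess.
> 3. In each trial:
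>    - (A) Predict a value $y$ that maximizes $W_{p,q-1}(\mathcal C^y)$.
>    - (B) Receive $y_t$ and set $\mathcal C:=\mathcal C^{y_t}$.
>    - (C) After a mistake decrease $q$ by one. Otherwise decrease $p$ by one.
>    - (D) If $p<0$, predict arbitrarily from now on.

*Figure 1.* The conversion strategy $C_{\rm vol}$.

THEOREM 1 *If $A$ makes at most $k$ mistakes on every member of $\Sigma\subseteq(X\times\{0,1\})^T$, then $C_{\rm vol}$ makes at most $V$ mistakes on every $r$-corrupted version of a member of $\Sigma$. Hence $M\le V$.*

**Proof:** Assume $V<T$. If $p$ becomes negative, then $T-V$ predictions were correct and we are done. Otherwise, by Lemma 1, $W_{p,q}(\mathcal C)$ never increases and is at least halved by each mistake. After $V+1$ mistakes it would be at most $\mathrm{Vol}(V+1)/2^{V+1}<1$. This is impossible, since $\mathcal C$ is nonempty. ■

### 2.1. Lower bounds based on a chip game

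THEOREM 2 *The following hold for all $k,r\ge1$ and $T\ge2$.*

1. *If $V\ge40(k+r)$, then $M\ge V-1$.*
2. *For each $\varepsilon\in(0,1)$ there is a constant $c(\varepsilon)$ such that $M\ge V-c(\varepsilon)$ whenever $(2+\varepsilon)\max(k,r)\le V\le(1-\varepsilon)T$.*
3. *There is an absolute constant $c$ such that $M\ge V-c\sqrt{V\log V}$.*

All three parts use the same hard instance. The $t$th observation consists of the index $t$ and a table that assigns a bit to every subset of $\{1,\dots,T\}$. The algorithm $A^*$ stores the set of trials in which it has erred and predicts the table entry of that set. Let $\Sigma^*$ contain all such sequences of length $T$ on which $A^*$ makes at most $k$ mistakes.

Different copies store different sets, because in the first trial where two guesses differ exactly one of them records a mistake. The adversary can therefore choose the prediction of each copy freely. The resulting sequence is an $r$-corrupted version of a member of $\Sigma^*$ exactly when the final configuration is nonempty.

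The adversary will split copies with equal budgets evenly. Even splitting is a standard device in liar games (Spencer, 1992; Spencer & Winkler, 1992; Cooper & Ellis, 2009). We limit the rounding losses by counting only certain futures of each copy.

A *plan of type $(n,a,b)$* is a sequence of $n$ pairs in $\{0,1\}^2$ whose first coordinates sum to $a$ and whose second coordinates sum to $b$. It specifies when each budget is spent. There are $\binom na\binom nb$ such plans. Given a set $\mathcal B$ of types, call a plan *safe* if each of its nonempty suffixes, including the plan itself, has its type in $\mathcal B$. Let $w(n,a,b)$ be the number of safe plans of type $(n,a,b)$.

LEMMA 2 *Let $1\le q\le T$. If*

$$2^{-q}\sum_{j=0}^m\binom{T-q}j\,w(q,k-j,r-j)\ >\sum_{\substack{(n,a,b)\in\mathcal B\\1\le n\le q}}2^{-n}\binom na\binom nb \tag{5}$$

*for some $\mathcal B$, then $M\ge q$.*

**Proof:** In the first $T-q$ trials all copies predict 0 and the outcome is 0. This leaves $\binom{T-q}j$ copies with budgets $(k-j,r-j)$ for each $j\le m$. In each remaining trial the outcome is the opposite of the learner's prediction. We must ensure that a copy survives.

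The adversary tracks a set of copies, initially all of them. With $n$ trials left, let $\Phi$ be the sum of $2^{-n}w(n,a,b)$ over the tracked copies. Initially $\Phi$ is the left side of (5).

Before each trial the adversary stops tracking the copies with $(n,a,b)\notin\mathcal B$, which contribute nothing to $\Phi$. It also stops tracking at most one copy of each type in $\mathcal B$, so that every type has an even count. Over the whole game this decreases $\Phi$ by at most the right side of (5).

It then pairs up copies of equal type and gives the two members of each pair opposite predictions. Whatever the outcome, a pair of type $(n,a,b)\in\mathcal B$ has one successor with budgets $(a-i,b-l)$ for each $i,l\in\{0,1\}$. Those with nonnegative budgets are tracked next. Since

$$w(n,a,b)=\sum_{i,l\in\{0,1\}}w(n-1,a-i,b-l),$$

this step preserves $\Phi$. Hence $\Phi>0$ at the end, and a copy survives. ■

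**Proof of Theorem 2:** We prove part 1 here. Parts 2 and 3 are proved in Appendices A and B.

Take $q=V-1$ and $\mathcal B=\{(n,a,b):a+b\le n/16\}$. By (2) and $H(1/32)<1/4$, the right side of (5) is at most

$$\sum_{n\ge1}2^{-n}\binom{2n}{\le\lfloor n/16\rfloor}\le\sum_{n=1}^{15}2^{-n}+\sum_{n\ge16}2^{-n/2}<1.02.$$

Choose a uniformly random plan of type $(q,k-j,r-j)$, and let $Z_n$ be the number of ones in its last $n$ pairs. The pairs are exchangeable, so $Z_q/q,\ Z_{q-1}/(q-1),\dots,Z_1$ is a nonnegative martingale. By Doob's maximal inequality and $V\ge80$, the plan is unsafe with probability at most $16(k+r)/q<0.41$.

By (3) and $\binom{T-q}j\ge\binom{T-V}j$, the left side of (5) is therefore at least

$$0.59\Big(1-\frac{2k}V\Big)\Big(1-\frac{2r}V\Big)\frac{\mathrm{Vol}(V)}{2^{V-1}}\ge0.59\cdot0.95\cdot2>1.1 .$$

Lemma 2 gives $M\ge V-1$. ■

### 2.2. Asymptotic performance

We first bound $V$. For $m\le T$ we have $\binom T{\le m}\le(eT/m)^m$, and the Binomial Theorem gives $\binom q{\le a}\le4^a(5/4)^q$. Thus $2^V\le(eT/m)^m4^{k+r}(25/16)^V$, and

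$$V=O\big(k+r+m\log(2T/m)\big). \tag{6}$$

COROLLARY 1 *As $T\to\infty$, the following hold.*

1. *For fixed $k,r\ge1$, we have $M=m\log T+|k-r|\log\log T+O(1)$.*
2. *Fix $\kappa,\rho\in(0,1/2)$ and let $k=\lfloor\kappa T\rfloor$ and $r=\lfloor\rho T\rfloor$. If $H(\kappa)+H(\rho)<1$, then $M=V-O(1)$ and $M/T$ is bounded away from 1. If $H(\kappa)+H(\rho)>1$, then $M=T-o(T)$.*

**Proof:** In part 1, $V=O(\log T)$ by (6). For $1\le q=O(\log T)$ the term $j=m$ dominates (1), so $\mathrm{Vol}(q)=\Theta(T^mq^{|k-r|})$. This gives the formula for $V$, and part 1 of Theorem 2 transfers it to $M$.

In part 2, first suppose $H(\kappa)+H(\rho)<1$. By (2), $2^V\le2^{T-V}2^{T(H(\kappa)+H(\rho))}$, so $V\le(1-\varepsilon)T$ for small $\varepsilon$. Let $q=\lceil(2+\varepsilon)\max(k,r)\rceil$. For small $\varepsilon$ and large $T$ we have $q\le T$, and $H(k/q)+H(r/q)$ has a limit greater than 1. The term $j=0$ of (1) then shows $V\ge q$, so part 2 of Theorem 2 applies.

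If $H(\kappa)+H(\rho)>1$, then $V=T$ for large $T$, and part 3 of Theorem 2 applies. ■

### 2.3. Randomized predictions

Now let the learner predict $z_t\in[0,1]$ and pay $|z_t-y_t|$, the probability of a mistake when it predicts 1 with probability $z_t$. Let $R=R(k,r,T)$ be the optimal worst-case loss, maximized over the same sets $\Sigma$ as in the definition of $M$. We need a slightly stronger form of part 3 of Theorem 2, which is proved in Appendix B.

LEMMA 3 *There is an absolute constant $c$ such that, if $2\le q_0\le T$ and $\mathrm{Vol}(q_0)\ge2^{q_0}/q_0^2$, then $M\ge q_0-c\sqrt{q_0\log q_0}$.*

THEOREM 3 *For all $k,r\ge1$ and $T\ge2$, we have $|R-V/2|=O(\sqrt{V\log V})$, with an absolute implied constant.*

**Proof:** Rounding the predictions at most doubles the loss. Thus $R\ge M/2$, and Theorem 2 gives the lower bound.

For the upper bound we adapt the average-depth argument of Filmus et al. (2023). Fix $\Sigma$ and evaluate the game by backward induction. If only one outcome is legal in a trial, the learner loses nothing in it. If both are legal and lead to values $v_0$ and $v_1$, the value is

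$$\min_{z\in[0,1]}\max(z+v_0,\ 1-z+v_1)=\max\Big(v_0,\ v_1,\ \frac{1+v_0+v_1}2\Big).$$

Hence twice the value of the game is the expected number of tosses of some legal adversary that, in each trial, either fixes the outcome or tosses a fair coin.

Fix $q$ and consider the histories of this adversary that end with its $q$th toss. Each has at most $T-q$ fixed outcomes and a nonempty configuration. Give a prefix of such a history, with $p'$ fixed outcomes and $q'$ tosses, the weight $W_{T-q-p',\,q-q'}(\mathcal C)$. By Lemma 1, the weight of a prefix is at least the total weight of the prefixes that extend it by one trial. So there are at most $\mathrm{Vol}(q)$ such histories, each of probability $2^{-q}$. It follows that

$$2R\le\sum_{q=1}^T\min\{1,\ 2^{-q}\mathrm{Vol}(q)\}\le q_0+1,$$

where $q_0$ is the largest $q\le T$ with $\mathrm{Vol}(q)\ge2^q/q^2$. Here $q_0\ge V\ge2$. Lemma 3 and $M\le V$ give $q_0\le V+O(\sqrt{V\log V})$. ■

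## 3. Conversion Strategies under Partial Closure

Say that $A$ *tolerates $g$ gaps* on $\Sigma$ if it makes at most $k$ mistakes on every sequence obtained from a member of $\Sigma$ by deleting at most $g$ blocks of consecutive trials. Let $M_g(k,r,T)$ be the maximum of $\mathrm{Opt}(\Sigma,r)$ over the sets of sequences of length $T$ that admit such an $A$. Then $M_0=M$, while $g\ge T$ requires the guarantee on all subsequences.

THEOREM 4 *For $1\le k,r\le T$ and $g\ge0$,*

$$M_g(k,r,T)=\Theta\Big(k+r+\min\Big\{\frac{kr}g,\ m\log\frac{2T}m\Big\}\Big),$$

*where $kr/0=\infty$ and the implied constants are absolute.*

### 3.1. The upper bound

By (6), it suffices to achieve $6(k+r+kr/g)$ mistakes for $g\ge1$. We modify the strategy $C_{\exp}$ of Cesa-Bianchi et al. (1996) so that it discards whole blocks of trials.

The strategy keeps weighted runs of $A$, starting with one run of weight 1. It predicts by weighted majority and feeds every example to every run. Each mistake of the strategy ends an *epoch*. At that point every run is replaced by two.

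- One *keeps* the epoch. Its weight is divided by 8 if it erred in the last trial, and is otherwise unchanged.
- One *discards* the epoch. Its weight is divided by 8, and it returns to its state at the start of the epoch. On every $g$th discard along a line of descent, it returns to the initial state of $A$ instead.

At a mistake of the strategy, at least half of the weight has erred. The total weight is therefore multiplied by at most $\frac12+\frac1{16}+\frac18=\frac{11}{16}$.

Follow the line of descent that discards exactly the epochs containing a corruption. It discards at most $r$ times and restarts at most $r/g$ times. Between restarts, $A$ sees a prefix of the uncorrupted sequence with an initial segment and at most $g-1$ epochs deleted, so it errs at most $k$ times. The weight of this line is thus at least $8^{-(r+k+kr/g)}$. The number of mistakes is at most

$$\frac{3(k+r+kr/g)}{\log(16/11)}\le6(k+r+kr/g).$$

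### 3.2. The lower bound

The set of sequences with at most $k$ ones gives $M_g\ge\min(T,k+r)\ge(k+r)/2$. For the remaining term we use the following construction.

LEMMA 4 *If positive integers $n,s,w$ satisfy $n+gw\le k$, $ns\le r$ and $n4^{sw}\le T$, then $M_g\ge nsw$.*

**Proof:** Let $x_t=t$. A sequence in $\Sigma$ consists of $n$ chapters, each determined by an arbitrary *name* in $\{0,1\}^{sw}$. A chapter has $s$ stages. Each stage begins with an *announcement*: $2^{sw}$ outcomes, all zero except for a single one whose position encodes the name. The $i$th stage ends with a *payload*, the $i$th group of $w$ bits of the name. The total length is $ns(2^{sw}+w)\le n4^{sw}$, and we pad with zeros.

Let $A$ predict 0 until it sees a one in an announcement of the current chapter. It then predicts the rest of that chapter correctly. It makes at most $n$ mistakes in announcements.

It can err in a payload only if a deleted block contains the one announced in that stage and ends within that stage. With $g$ gaps this happens in at most $g$ stages. So $A$ makes at most $n+gw\le k$ mistakes.

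With $ns\le r$ corruptions the adversary turns all announcements into zeros. The $nsw$ payload bits remain arbitrary, so it can force a mistake on each of them. ■

To finish the proof of Theorem 4, put $n=\lceil m/2\rceil$ and $L=\lfloor\frac12\log(T/n)\rfloor$. If $L=0$, then $m\log(2T/m)\le3m$. If $k<2g$, then $kr/g<2r$. In both cases the bound $(k+r)/2$ suffices. Otherwise take

$$w=\min\{L,\lfloor k/(2g)\rfloor\},\qquad s=\min\{\lfloor L/w\rfloor,\lfloor r/n\rfloor\},$$

with $w=L$ when $g=0$. These values satisfy the conditions of Lemma 4, and

$$nsw\ge\tfrac12\min\{nL,\ rw\}\ge\tfrac12\min\{nL,\ kr/(4g)\}.$$

Since $\log(2T/m)\le2L+3\le5L$, we have $nL\ge\frac1{10}m\log(2T/m)$. ■

## 4. A Lower Bound for Subsequence-Closed Sets

For a subsequence-closed $\Sigma$ and fixed $k$, the strategy $C_{\exp}$ makes $2r+O(\sqrt{r\log r})$ mistakes. This follows from Theorem 8 of Cesa-Bianchi et al. (1996) with $\alpha=1-\eta$, $\beta=\eta^2$ and $\eta=\sqrt{(\ln r)/r}$. We show that the exponent $1/2$ cannot be lowered. In particular, no conversion strategy has a bound of the form $2r+f(k)$.

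THEOREM 5 *There is a subsequence-closed set $\Sigma$ of finite sequences with $\mathrm{Opt}(\Sigma,0)\le23$ and $\mathrm{Opt}(\Sigma,r)\ge2r+\lfloor\sqrt r/450\rfloor$ for all $r\ge2$.*

We first need a labeling in the spirit of the tree codes of Schulman (1996).

LEMMA 5 *The finite octal strings can be labeled, using at most $8\cdot2^{\ell/2}$ labels for length $\ell$, so that any two infinite strings have at most 335 lengths at which their prefixes differ but carry the same label.*

**Proof:** Label a string of length $\ell$ by its first $\lfloor\ell/12\rfloor$ digits and an independent uniform element of a set of size $\lceil7\cdot2^{\ell/4}\rceil$.

Suppose that two strings have 336 such lengths, the largest being $L$. They share their first $\lfloor L/12\rfloor$ digits, so all 336 lengths exceed $L/12$. For a given pair of strings of length $L$, this has probability at most

$$\Big(\sum_{\ell>L/12}\tfrac17\,2^{-\ell/4}\Big)^{336}\le2^{-7L}.$$

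There are at most $2^{6L-1}$ pairs, so the total failure probability is at most $\sum_{L\ge1}2^{-L-1}<1$. ■

**Proof of Theorem 5:** In this proof outcomes are $\pm1$. Fix $T\ge4$ and let $4^{J+1}\le T<4^{J+2}$. For $y\in\{\pm1\}^T$, the observations are $x_t=(T,y_1,\dots,y_{t-1})$.

*Signals.* Let $S_t=y_1+\dots+y_t$. We use the embedded walks of Knight (1962). For $0\le j\le J$, let $S^j_t$ be the last multiple of $2^j$ among $S_0,\dots,S_t$. Let $N_j$ be the number of moves of $S^j$ up to time $T$. For $j<J$ define the *signal*

$$\sigma_j(t)=2^{-j}\big(S^j_{t-1}-S^{j+1}_{t-1}\big)\in\{-1,0,1\}.$$

It changes at most $N_j$ times. Let $\sigma_J(t)$ be 1 if $S^J$ has not moved by time $t-1$, and 0 otherwise. Give signal $j$ the *depth* $\ell=J-j+3$, and freeze its value once it has changed $4^\ell$ times.

Define a clock, starting from $\theta_1=0$. If no signal changes at time $t$, let $\theta_t=\theta_{t-1}$. Otherwise let $\theta_t$ be the least multiple of $8^{-\ell}$ strictly above $\theta_{t-1}$, where $\ell$ is the least depth of a signal that changes. The clock is nondecreasing and is at most $\sum_{\ell\ge3}4^\ell8^{-\ell}<1$. While its first $\ell$ octal digits stay the same, so does the signal of depth $\ell$.

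*The set $\Sigma$.* The observation $x_t$ determines the signals and the clock at time $t$. A *cell of depth $\ell$* is the set of observations with a given value of the signal of depth $\ell$ and a given label of the first $\ell$ digits of the clock. Let $\chi_P$ be $+1$ on a cell $P$ and $-1$ elsewhere. Let $F_T$ consist of the two constant functions and all functions $\pm\chi_P$. The set $\Sigma$ consists of all subsequences of $\langle(x_t,f(x_t))\rangle_{t\le T}$, over all $T\ge4$, all $y$ and all $f\in F_T$.

*The mistake bound without noise.* Suppose first that $f=\chi_P$ or $f=-1$. Predict $-1$ until a mistake occurs, at time $t_1$. Then predict $+1$ until a mistake at time $t_2$, and then $-1$ until a mistake at time $t_3$.

At this point $P$ contains $x_{t_1}$ and $x_{t_3}$ but not $x_{t_2}$. Let $\ell$ be its depth. The first $\ell$ digits of the clock differ at $t_1$ and $t_2$. By monotonicity they also differ at $t_1$ and $t_3$, where their labels agree. Lemma 5 leaves at most 335 values of $\ell$, and each value determines $P$. The Halving algorithm now makes at most 8 further mistakes, for a total of 11.

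If a twelfth mistake occurs, then $f=-\chi_P$ or $f=+1$, and we start again with the signs reversed. The total is at most 23.

*The mistake bound with noise.* Fix $y$ and let $D=\max_{f\in F_T}\sum_ty_tf(x_t)$. We claim that $D>\sqrt T/450$. Suppose not.

For every cell $P$ we have $|\sum_{t:x_t\in P}y_t|\le D$. Put $I_j=\sum_t\sigma_j(t)y_t$. If signal $j$ is never frozen, summing over the cells on which it is nonzero gives

$$|I_j|\le16\cdot2^{\ell/2}D\le46\cdot2^{(J-j)/2}D. \tag{7}$$

For such a $j<J$, group the moves of $S^j$ into consecutive pairs. During the first move of a pair, $\sigma_j=0$. During the second, $\sigma_j$ is the direction of the first. A pair thus contributes $2^j$ to $I_j$ if it produces a move of $S^{j+1}$, and $-2^j$ otherwise. An unfinished pair contributes less than $2^j$ in absolute value. Hence

$$\big|I_j-2^j(2N_{j+1}-\lfloor N_j/2\rfloor)\big|<2^j.$$

With $Q_j=4^jN_j$, this and (7) give

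$$|Q_{j+1}-Q_j|\le2^{j+1}|I_j|+3\cdot4^j\le92\cdot2^J2^{-(J-j)/2}D+3\cdot4^j. \tag{8}$$

The right sides of (8), summed over $j<J$, total at most $112\sqrt T\,D+4^J\le T/2$. We have $Q_0=T$. Moreover, $Q_j\le2T$ implies $N_j<4^{J-j+3}$, so that signal $j$ is never frozen. Induction on $j$ therefore gives $|Q_j-T|\le T/2$ for all $j\le J$.

In particular $S^J$ moves, so $|I_J|=2^J>\sqrt T/4$. Signal $J$ changes at most once, so (7) gives $|I_J|\le46D<\sqrt T/4$. This contradiction proves the claim.

Finally take $T=2r+\lfloor\sqrt r/450\rfloor$, and let each $y_t$ be the opposite of the learner's prediction. Some $f\in F_T$ disagrees with $y$ in only $(T-D)/2\le r$ trials, while the learner makes $T$ mistakes. ■

## 5. Conclusions

Without subsequence closure, hidden errors make the length of the sequence enter the mistake bound. Binomial weights with separate counters for correct predictions and for mistakes account for these errors almost exactly. They are asymptotically optimal whenever $V\to\infty$, and optimal to within one mistake when $V\ge40(k+r)$. Partial closure removes the dependence on the length, at a price of order $kr/g$.

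We have not determined the exact gap between $M$ and $V$ when $V$ is close to $2\max(k,r)$ or to $T$. The leading constants in Theorem 4 remain open for $g\ge1$, as does the least value that can replace 23 in Theorem 5. We have also made no attempt to limit the number of copies kept by $C_{\rm vol}$, which can be exponential.

## Appendix A. Proof of Theorem 2, part 2

All constants here depend only on $\varepsilon$, and we may assume that $V$ is large. Let $p=T-V\ge\varepsilon V$ and

$$t_j=\binom pj\binom V{k-j}\binom V{r-j}.$$

By (3), $\sum_jt_j\ge c_12^V$, where $c_1=(\varepsilon/(2+\varepsilon))^2$.

*At least half of this sum has entropy bounded away from one.* Choose $\theta\in(0,1/4)$ with $H(1/(2+\varepsilon))+H(\theta)<1$, and put $\lambda=\varepsilon\theta^2/8$. Let $j_1$ be the least $j\ge0$ for which $j\ge\lambda V$ or $m-j\le\theta V$. For $j<j_1$,

$$\frac{t_{j+1}}{t_j}\ge\frac{p-j}{j+1}\,\theta^2\ge\frac{\varepsilon V/2}{2\lambda V}\,\theta^2=2.$$

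Hence $\sum_{j\ge j_1}t_j\ge c_12^{V-1}$.

Let $h=H((k-j_1)/V)+H((r-j_1)/V)$. We claim that $h\le1-3\delta$ for a constant $\delta>0$. If $m-j_1\le\theta V$, this follows from the choice of $\theta$. Otherwise $\lambda V\le j_1\le p/2$, so $\binom p{j_1}\ge2^{\lambda V}$. The polynomial in Lemma 1 shows that $\mathrm{Vol}$ is nondecreasing. By (2),

$$\frac{2^{(\lambda+h)V}}{(V+1)^2}\le t_{j_1}\le\mathrm{Vol}(V+1)<2^{V+1},$$

and the claim follows.

*Removing a constant number of trials.* Let $q=V-\Delta$, with the constant $\Delta$ chosen below. Consider $j\ge j_1$ and $(a,b)=(k-j,r-j)$. For large $V$ and all $q\le n\le V$, we have $a,b\le n/2$ and $H(a/n)+H(b/n)\le1-2\delta$. By (4), replacing $n$ by $n-1$ multiplies $2^{-n}\binom na\binom nb$ by

$$2(1-a/n)(1-b/n)\ge2^{2\delta}.$$

Consequently

$$2^{-q}\sum_{j\ge j_1}\binom{T-q}j\binom q{k-j}\binom q{r-j}\ge\frac{c_1}2\,2^{2\delta\Delta}. \tag{A.1}$$

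*Safe plans.* Choose $\eta>0$ so that $|x-x'|\le\eta$ implies $|H(x)-H(x')|\le\delta/2$. Choose $n_0$ with $\sum_{n>n_0}4e^{-2\eta^2n}\le1/2$. Let $\mathcal B$ contain the types with $n\le n_0$ and those with $H(a/n)+H(b/n)\le1-\delta$. The right side of (5) is at most

$$2^{n_0+1}+\sum_{n\ge1}(n+1)^22^{-\delta n},$$

which does not depend on $\Delta$.

By Hoeffding (1963), the mean of $n$ bits drawn without replacement differs from the population mean by more than $\eta$ with probability at most $2e^{-2\eta^2n}$. Apply this to both coordinates of each suffix longer than $n_0$. It follows that at least half of the plans counted in (A.1) are safe. Thus (5) holds for a large enough constant $\Delta$, and $M\ge V-\Delta$. ■

## Appendix B. Proof of Lemma 3 and Theorem 2, part 3

Part 3 of Theorem 2 is the case $q_0=V$ of Lemma 3. For budgets $(a,b)$ define

$$f_{a,b}(x)=x\big(H(a/x)+H(b/x)-1\big).$$

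LEMMA 6 *Let $1\le q\le T$ and $0\le j\le m$, and suppose $a=k-j$ and $b=r-j$ are at most $q$. Put $N=\binom{T-q}j$ and $f=f_{a,b}(q)$. If $N\min(1,2^f)\ge(q+1)^6$, then $M\ge q$.*

**Proof:** Let $\mathcal B$ contain the types $(n,a',b')$ with $2^{-n}\binom n{a'}\binom n{b'}\le\max(1,2^f)$. The right side of (5) is less than $(q+1)^3\max(1,2^f)$.

Let $\pi$ be the distribution of two independent bits with means $a/q$ and $b/q$. Give a pair $z$ the score $-1-\log\pi(z)$. Every plan of type $(q,a,b)$ has total score $f$. A suffix of type $(n,a',b')$ has score at least $\log\big(2^{-n}\binom n{a'}\binom n{b'}\big)$, because the plans of that type are equally likely under $\pi^n$ and have total probability at most one.

We now use the cyclic-shift argument of Spitzer (1956). Subtract $f/q$ from each score, and rotate the plan to start just after a minimum of the partial sums. In the original scores, each suffix of length $n$ of the rotated plan then totals at most $nf/q\le\max(0,f)$. So the rotated plan is safe.

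At least a fraction $1/q$ of the plans are therefore safe. By (2), the left side of (5) is at least $N2^f/(q+1)^3$, and Lemma 2 applies. ■

**Proof of Lemma 3:** We may assume that $q_0$ is large. Let $\Delta=\lceil25\sqrt{q_0\log q_0}\,\rceil$ and $q=q_0-\Delta\ge q_0/2$. We show that $M\ge q$.

Suppose first that $q<2\max(k,r)$. One trial in which the prediction agrees with the outcome creates two copies, with budgets $(k,r)$ and $(k-1,r-1)$. For the next $q$ trials, let all descendants of the first predict 0 and all descendants of the second predict 1, and contradict the learner each time. One of the two constant predictions is wrong at most $\max(k,r)-1$ times. Charging these to the larger budget shows that a copy survives. The remaining outcomes can follow that copy, so $M\ge q$.

Now suppose $k,r\le q/2$. By (2) and the hypothesis, some $j\le m$ satisfies

$$\binom{T-q_0}j\,2^{f_{k-j,r-j}(q_0)}\ge q_0^{-3}.$$

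Put $j'=\min(j+13,m)$, $(a,b)=(k-j',r-j')$ and $f=f_{a,b}$. Let

$$N=\binom{T-q}{j'}\ge\binom{T-q_0}j\binom\Delta{j'-j}.$$

By concavity, lowering one budget by one decreases the value of the function at $q_0$ by at most $q_0H(1/q_0)\le\log(eq_0)$. Hence

$$N2^{f(q_0)}\ge q_0^{-3}(eq_0)^{-26}. \tag{B.1}$$

*Case 1: $f(q)\ge0$.* If $j'=m$, one budget would be zero and the other less than $q/2$, giving $f(q)<0$. So $j'=j+13$ and $N\ge\binom\Delta{13}\ge q_0^6$. Lemma 6 applies.

*Case 2: $f(q)<0$.* The derivative

$$f'(x)=-1-\log(1-a/x)-\log(1-b/x)$$

is nonincreasing, and (4) gives $f'(q)\le f(q)/q<0$. If $\max(a,b)\le q/4$, then $f'\le-1/6$ on $[q,q_0]$. Otherwise $f''(x)\le-\max(a,b)/x^2\le-1/(8q_0)$ on that interval. Either way,

$$f(q)-f(q_0)\ge\frac{\Delta^2}{16q_0}\ge39\log q_0.$$

With (B.1) this gives $N2^{f(q)}\ge e^{-26}q_0^{10}\ge(q+1)^6$, and Lemma 6 applies again. ■
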